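# How large can the complexity blowup of a single neuron be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fono, Boche, and Kutyniok showed that a smooth, polynomial-time computable current can drive a leaky integrate-and-fire neuron along a #P-hard trajectory. We ask how far this lower bound can be raised when the linear leak is replaced by a fixed nonlinearity $F$. For continuous, piecewise analytic, polynomial-time computable $F$, we prove a dichotomy. If $F$ is analytic, then #P is the exact worst-case complexity of the membrane potential under Turing reductions. If $F$ is not analytic, then a single infinitely differentiable, polynomial-time computable input makes the potential hard for every level of the counting hierarchy. This holds however many continuous derivatives $F$ has, and however close it is to the linear leak. The two cases differ unless the counting hierarchy collapses to $P^{\#P}$. Complexity is measured in the number of requested bits.

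## 1 Introduction

A digital simulation of a spiking neuron has to follow its membrane potential between spikes. Fono, Boche, and Kutyniok (2026) proved that this task can be much harder than evaluating the input current. For the leaky integrate-and-fire (LIF) model, some smooth polynomial-time computable input produces a #P-hard solution. They call this effect *complexity blowup*. For linear models the bound cannot be raised, since the solution is an integral of the input and one round of counting evaluates it (Fono et al. 2026).

Many neuron models are nonlinear. The quadratic and exponential models describe the onset of a spike, and piecewise polynomial versions arise when such a nonlinearity is rectified or interpolated from a table. General nonlinear differential equations can be hard for classes believed to be far larger than $P^{\#P}$ (Kawamura 2010; Kawamura et al. 2014). Those lower bounds, however, program a computation into a function of both time and state. In a neuron, the dependence on the state is prescribed, and the only freedom is one additive current.

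Can this current force more than one round of counting? For piecewise analytic neurons, the answer depends only on whether the pieces fit together analytically.

**Contributions** We consider polynomial-time computable nonlinearities and parameters. Our main result states that *every* continuous, piecewise analytic nonlinearity that is not analytic admits a smooth polynomial-time input whose potential is hard for the whole counting hierarchy. An example is the leak $-u$ plus an arbitrarily small rational multiple of $\max(u,0)^{100}$. The main step is an efficient synthesis of input pulses that make the neuron execute threshold gates with exponential accuracy.

We complement this with a #P upper bound for analytic nonlinearities, and more generally for those of Gevrey class. The lower bound known for the LIF neuron is therefore also sharp for the quadratic and exponential models.

## 2 Methods

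**Neuron Model** We study the nonlinear integrate-and-fire neuron (Gerstner et al. 2014),

$$
\begin{cases}\tau_m u'(t)=F(u(t))+I(t), & u(0)=u_0,\\ \tau_s I'(t)=-I(t)+I_e(t), & I(0)=I_0,\end{cases}\qquad t\in[0,1]. \tag{1}
$$

The choice $F(u)=-(u-u_{\rm rest})$ gives the LIF model. The equations describe the neuron until $u$ reaches a firing threshold $\vartheta$. No reset is used below.

**Definition 1.** *A function $F:\mathbb R\to\mathbb R$ is* piecewise analytic *if it is continuous and $\mathbb R$ splits into finitely many closed intervals, on each of which $F$ agrees with a function analytic near that interval. A common endpoint is a* junction *if the two analytic functions have different Taylor series there.*

*A smooth function $F$ is* Gevrey *if every compact interval has constants $C,a$ such that $|F^{(\nu)}|\le C^{\nu+1}(\nu!)^{a+1}$ on it for all $\nu$.*

Analytic functions are Gevrey. A piecewise analytic function is analytic exactly when it has no junction.

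**Complexity Theory** We use the bit model of Ko (1991). A real number or function is *polynomial-time computable* if it can be approximated within $2^{-L}$ in time polynomial in $L$. We write $\mathrm{Pol}([a,b])$ for the set of such functions on $[a,b]$.

Throughout, we assume that $\tau_m,\tau_s>0$, the initial values, the junctions, and the restrictions of $F$ to compact intervals are polynomial-time computable.

**Definition 2.** *An* oracle *for a continuous function $u$ receives a dyadic $t$ and a unary $L$, and returns a multiple of $2^{-L}$ within $2^{-L}$ of $u(t)$. The function $u$ is* hard *for a complexity class if every problem in the class has a polynomial-time algorithm that is correct with every oracle for $u$.*

The *counting hierarchy* is $CH=\bigcup_d C_dP$, where $C_0P=P$ and $C_{d+1}P=PP^{C_dP}$. It satisfies

$$P^{\#P}\subseteq C_2P\subseteq CH\subseteq PSPACE.$$

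A *counting formula* has the form

$$\mathsf C^{\mu_d}X_d\cdots \mathsf C^{\mu_1}X_1\ \varphi(X_1,\dots,X_d). \tag{2}$$

Here $\varphi$ is a propositional formula, each $X_\ell$ is a list of variables, and each $\mu_\ell$ is written in binary. The quantifier $\mathsf C^\mu X$ means "for at least $\mu$ assignments of $X$". For fixed $d\geq1$, deciding (2) is $C_dP$-complete (Wagner 1986; see Kawamura et al. 2014, Lemma 3).

## 3 Results

**Blowup at a junction** One junction suffices to raise the lower bound from #P to the entire hierarchy.

**Theorem 3.** *Let $F$ be polynomial-time computable and piecewise analytic, but not analytic. Then there is $I_e\in C^\infty([0,1])\cap\mathrm{Pol}([0,1])$ such that the solution of (1) exists on $[0,1]$ and $u$ is $CH$-hard. If $u_0$ and at least one junction lie below $\vartheta$, the input can be chosen so that $u<\vartheta$ throughout.*

**Remark 4.** *The same input serves all levels of the hierarchy. A formula (2) of sufficiently large length $n$ with $(d+1)^{2d+2}\le n$ is decided from $12n^2+O(1)$ bits of one value of $u$.*

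The main obstacle is that a neuron cannot be run backwards. To evaluate nested counts in one real variable, each intermediate count must be erased before the next one is formed. With a programmable right-hand side, this is done by reversing the sign of the vector field. Here that is impossible. If $F$ is convex, for instance, every input induces an increasing convex map from initial to final potential, so no nonlinear flow map can be undone.

We instead sweep the potential periodically across the junction. This produces an irreversible distortion, which does not depend on the stored data and can be tracked in polynomial time. Relative to this distortion, small pulses can implement both a gate and its inverse.

**Blowup without junctions** For analytic and Gevrey nonlinearities, a #P oracle always suffices.

**Theorem 5.** *Let $F$ be polynomial-time computable and Gevrey.*

1. *For every $I_e\in\mathrm{Pol}([0,1])$ for which the solution of (1) exists on $[0,1]$, the potential $u$ is computable in polynomial time with a #P oracle.*
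2. *For some such input, which is moreover smooth, $u$ is #P-hard.*

If a $CH$-hard function is computable in polynomial time with a #P oracle, then $CH=P^{\#P}$. The two theorems thus give an exact criterion.

**Corollary 6.** *Assume $CH\ne P^{\#P}$, and let $F$ be polynomial-time computable and piecewise analytic. Then the upper bound in Theorem 5(1) holds if and only if $F$ is analytic.*

In particular, the exponential integrate-and-fire neuron stays at #P, while any continuous, non-polynomial spline approximation with rational data is $CH$-hard. The restriction to piecewise analytic functions in Corollary 6 is needed. Adding $e^{-1/u}$ for $u>0$ to the linear leak gives a non-analytic Gevrey function, to which Theorem 5 applies.

## 4 Discussion

**Related work** Friedman (1984) connected integration to counting. Boche and Pohl (2021) derived complexity blowup for first-order linear systems from this result. Fono, Boche, and Kutyniok (2026) and Fono et al. (2026) treated higher orders and the LIF neuron. The proof of Theorem 5(2) is a direct adaptation of their argument.

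For general equations $u'=G(t,u)$, Kawamura (2010) proved $PSPACE$-hardness with Lipschitz $G$. The work closest to ours is Kawamura et al. (2014). It obtains $PSPACE$-hardness for a $C^1$ right-hand side and, for each $k$, $CH$-hardness for a specially constructed $C^k$ right-hand side that reads digits of the state. Theorem 7 below strengthens the latter result. The right-hand side can have the separated form $F(u)+x(t)$, with $x$ smooth and $F$ any prescribed polynomial-time computable function with a junction.

We borrow from Kawamura et al. (2014) the storage of counts at separated scales, their erasure by recomputation (an idea going back to Bennett 1973), and the placement of instances in shrinking time slots. Controlling a system near a nontrivial periodic trajectory is in the spirit of the return method (Coron 2007). Our change of coordinates is the usual phase reduction (Winfree 1980), and our upper bound uses the Chen–Fliess expansion (Fliess 1981). The new ingredient is the pulse synthesis in Lemma 11, together with its use in the moving coordinates of Lemma 12.

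**Conclusion** The #P bound for the LIF neuron extends to all polynomial-time computable analytic nonlinearities. Unless the counting hierarchy collapses, it fails as soon as one junction is present. Like the original result, ours concerns worst-case inputs and exponentially small errors, and it gives no obstruction to low-accuracy simulation. In the non-analytic case we prove hardness only. Polynomial space is an upper bound there (Ko 1991).

## A Proofs

### Proof of Theorem 3

**Outline** We first describe one sweep across the junction and synthesize a pulse that implements a threshold gate during it. We then express counting formulas as sequences of gates and assemble all sequences into one input. This proves the following local statement, from which Theorem 3 is derived at the end.

**Theorem 7.** *Let $F_-,F_+$ be real analytic near $0$, with polynomial-time computable Taylor sequences. Suppose that $F_\pm(0)=0$ and*

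$$F_+(u)-F_-(u)=\kappa u^k+O(u^{k+1}),\qquad \kappa\ne0,\quad k\ge1.$$

*Let $F:\mathbb R\to\mathbb R$ be Lipschitz and, near $0$, equal to $F_-$ on the left and to $F_+$ on the right. For every $\gamma>0$ there is $x\in C^\infty([0,\frac12])\cap\mathrm{Pol}([0,\frac12])$, vanishing to infinite order at $0$, such that the solution of*

$$u'=F(u)+x(t),\qquad u(0)=0,$$

*satisfies $|u|\le\gamma$ and is $CH$-hard.*

**Definition and Notation** The parameter $n$ is the length of a formula. All statements are made for $n\ge n_0$, where $n_0$ is a sufficiently large constant. Let $r=r(n)$ be the largest integer with $r^{2r}\le n$, and put

$$m=kr,\qquad N=n^3,\qquad \varepsilon=2^{-5n},\qquad R=\varepsilon^{r+1},\qquad \eta_\ell=\varepsilon^{r^{2\ell}}\quad(0\le\ell\le r).$$

Then $r\to\infty$, $\eta_{\ell+1}=\eta_\ell^{r^2}$, and $\eta_r\ge\varepsilon^n$. Constants $C$ do not depend on $n$. We write $A\lesssim B$ for $A\le n^CB$. By the choice of $r$, we have $(Cm)^{Cm}\lesssim1$. A function depending on $n$ is *efficiently computable* if it can be evaluated to $L$ bits in time polynomial in $n+L$.

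We use two nondecreasing step functions, both equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The first, $\sigma$, is fixed, smooth, and polynomial-time computable. The second, $S\in C^{2m}$, has derivative proportional to $s^{2m}(1-s)^{2m}$ on $[0,1]$. Its polynomial piece has degree $4m+1$ and coefficients of size at most $C^m$. This polynomial and all its derivatives are therefore $\lesssim1$ on every fixed complex disc.

Write $u=Rv$ and $t=\mathrm{const}+\varepsilon s$, and set

$$f(v)=\varepsilon^{-r}F(Rv),\qquad f_\pm(v)=\varepsilon^{-r}F_\pm(Rv).$$

On $|v|\le1/\varepsilon$, the functions $f_\pm$ are holomorphic and efficiently computable, with $|f_\pm(v)|\le C\varepsilon|v|$. A *sweep* is the evolution

$$v'=f(v)+b(s)+p(s),\qquad -4\le s\le12, \tag{3}$$

which corresponds to the input $x=\varepsilon^r(b+p)$. The *pulse* $p$ is supported in $[-3,3]$, and the *carrier* is

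$$b(s)=S(s+4)-S(s-3)-S(s-4)+S(s-11).$$

Thus $b=1$ on $[-3,3]$, $b=-1$ on $[5,11]$, and $\int b=0$.

Let $V$ solve $V'=1+f(V)$ with $V(0)=0$, and put $g=1/V'$. Define $V_\pm$ and $g_\pm$ in the same way from $f_\pm$. On the bounded ranges that we use, $g=g_-$ to the left of $0$ and $g=g_+$ to the right. On $[-3,3]$, the substitution $v(s)=V(s-z(s))$ turns (3) into the *phase equation*

$$z'=-p(s)\,g(s-z). \tag{4}$$

**Auxiliary Results** We use the following standard facts (Müller 1987; Ko 1991; Kawamura et al. 2015). Part 2 is the discrete Fourier transform, and part 3 is the Taylor method. Their algorithms do not depend on the given function.

**Proposition 8.**

1. *Every derivative of a smooth polynomial-time computable function on a compact interval is polynomial-time computable. If the function is analytic near the interval, its $\nu$-th Taylor coefficient at a polynomial-time computable point of the interval can be computed to $L$ bits in time polynomial in $\nu+L$.*
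2. *If $\psi$ is holomorphic and bounded by $1$ on $|a|\le2$, its first $L$ Taylor coefficients can be computed to $L$ bits in polynomial time from approximate values on $|a|=1$.*
3. *Let $\Gamma$ be holomorphic and bounded by $1/4$ for $|s|\le2$, $|y|\le1$. The value $y(1)$ of the solution of $y'=\Gamma(s,y)$, $y(0)=0$, can be computed to $L$ bits in polynomial time from approximate values of $\Gamma$.*

The junction appears in (4) as a jump in the $k$-th derivative of $g$. Write $\Delta_\nu=g_+^{(\nu)}(0)-g_-^{(\nu)}(0)$.

**Lemma 9.** *We have $\Delta_\nu=0$ for $\nu<k$, and*

$$\lambda:=(-1)^k\Delta_k=(-1)^{k+1}k!\,\kappa\,\varepsilon^{m-r+k},\qquad \varepsilon^m\le|\lambda|\le1.$$

*Moreover, $|\Delta_\nu|\lesssim\varepsilon|\lambda|$ for $k<\nu\le m$. On $|w|\le30$, the functions $g_\pm$ are holomorphic and satisfy*

$$|g_\pm|\le2,\qquad |g_\pm'|\le1,\qquad |g_\pm^{(m)}|\lesssim\varepsilon|\lambda|.$$

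*Proof.* Put $J=\varepsilon^r$ and $W_\pm(t)=\varepsilon V_\pm(t/\varepsilon)$. Then

$$W_\pm'=1+F_\pm(JW_\pm)/J,\qquad W_\pm(0)=0.$$

On $|W|\le1$, the two right-hand sides are holomorphic and Lipschitz uniformly in $n$. Their difference is $\kappa J^{k-1}W^k(1+O(W))$. On a fixed complex disc about $0$, we thus have $W_\pm=t+O(t^2)$ and $|W_\pm'-1|\le1/2$. Gronwall's inequality along rays gives $W_+-W_-=O(J^{k-1}|t|^{k+1})$. Substituting this into the equations yields

$$\frac1{W_+'(t)}-\frac1{W_-'(t)}=-\kappa J^{k-1}t^k(1+O(t)).$$

Since $g_\pm(w)=1/W_\pm'(\varepsilon w)$, this determines $\Delta_\nu$ for $\nu\le k$. Cauchy's estimates give

$$|\Delta_\nu|\le C^{\nu+1}\nu!\,J^{k-1}\varepsilon^\nu,\qquad \sup_{|w|\le30}|g_\pm^{(\nu)}(w)|\le C^{\nu+1}\nu!\,\varepsilon^\nu.$$

The remaining claims follow once $r\ge k+2$. □

Next we track the distortion caused by exponentially many sweeps.

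**Lemma 10.** *There are holomorphic maps $\Lambda,\Phi$, real on the real axis, with the following properties.*

1. *Let $p$ be continuous with $|p|\le1/24$, and let $z$ solve (4) with $|z(-3)|\le1/2$. Then the sweep takes $\Lambda(z(-3))$ to $\Lambda(\Phi(z(3)))$.*
2. *For $|j|\le2\cdot4^n$, the iterate $\Phi^j$ is holomorphic on $|z|\le48$. There, $|\Phi^j(z)-z|\le4^{-n}$ and $\Lambda(z)=-\frac72-z+O(\varepsilon)$.*
3. *On $|z|\le20$, the maps $\Lambda$ and $\Phi^j$ are efficiently computable, with $j$ given in binary. The same holds for $g_\pm$ on $|w|\le30$.*

*Proof.* Define $\Lambda(z)$ by transporting $V_-(-3-z)$ from time $-3$ back to time $-4$ under $v'=f_-(v)+b$. Let $U_\pm$ solve $U_\pm'=-1+f_\pm(U_\pm)$ with $U_\pm(0)=0$. Define $\Phi(z)$ by starting with $V_+(3-z)$ and applying, in order:

- the flow of $v'=f_+(v)+b$ over $[3,5]$;
- the downward passage $v\mapsto U_-(U_+^{-1}(v)+6)$;
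- the flow of $v'=f_-(v)+b$ over $[11,12]$;
- the map $\Lambda^{-1}$.

On every fixed disc, each of these maps is holomorphic and within $O(\varepsilon)$ of its counterpart for $f=0$, which is affine with slope $\pm1$. For $f=0$, we have $\Lambda(z)=-\frac72-z$ and $\Phi(z)=z$. Hence $\Phi^{\pm1}(z)=z+O(\varepsilon)$ on $|z|\le49$. Since $4^n\varepsilon=8^{-n}$, part 2 follows.

In part 1 we have $|z|\le1$ throughout. The potential is then negative on $[-4,-3]\cup[11,12]$ and positive on $[3,5]$, and it crosses zero once on $[5,11]$. The maps above therefore describe the actual sweep.

For part 3, each flow above solves $v'=f_\pm(v)+B(s)$ along segments of bounded length, where $B$ is a polynomial that is $\lesssim1$ on fixed discs. Subtracting the initial value and the antiderivative of $B$ leaves a right-hand side of size $\lesssim\varepsilon$. Proposition 8(3) applies, and inverses are found by fixed-point iteration. This computes $g_\pm$, $\Lambda$, and $\Phi^{\pm1}$ on any fixed disc.

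To compute $\Phi^j$, apply repeated squaring to the Taylor polynomial of $\Phi^{\pm1}$ of degree $D$, truncating and rounding after each composition. There are at most $4n+4$ compositions. Measure errors on a disc whose radius starts at $24$ and shrinks by $2^{-n}$ per composition. A composition multiplies the error by at most $3$. Truncation multiplies it by at most $D+1$ and, by part 2, adds $O(2^{-D})$. The final error is $O((3D+4)^{4n+4}2^{-D})$, so a degree polynomial in $n+L$ suffices. □

The following lemma is the central step. It produces a pulse that leaves early phases unchanged and applies a prescribed analytic map to late phases.

**Lemma 11.** *Let $h\in[\varepsilon^{2n},\varepsilon]$ be a power of two. Let $A$ be holomorphic on $|z|\le11$ and real on the real axis, with $|A(z)-z|\le h^{10m}$. From approximate values of $A$, one can compute in time polynomial in $n$ a piecewise polynomial $p\in C^r$ with rational coefficients such that:*

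1. *$p$ is supported in $[-2,2]$, has knots $\pm h,\pm1,\pm2$, and satisfies $|p|\le h^2$;*
2. *each polynomial piece has derivatives of order at most $r+1$ bounded by $1$ within distance $h$ of its interval;*
3. *the solution of (4) with $z(-2)=z_0$ satisfies*

$$|z(2)-z_0|\le2^{-N}\quad\text{for }-\tfrac12\le z_0\le-2h,$$

$$|z(2)-A(z_0)|\le2^{-N}\quad\text{for }2h\le z_0\le\tfrac12.$$

*Proof.* **Form of the pulse.** Consider pairs $q=(q_0,q_1)$ of complex polynomials of degree at most $N$. For pairs of holomorphic functions, let $\|\cdot\|$ be the maximum modulus on $|a|\le10$. We restrict to

$$\|q\|\le\beta:=h^{8m}.$$

Let $Q_i$ be the $(m-k-1)$-fold antiderivative of $q_i$ based at $0$. Define

$$\chi_0(s)=S(s+2)-S\Big(\frac{s+h}{2h}\Big),\qquad \chi_1(s)=S\Big(\frac{s+h}{2h}\Big)-S(s-1),$$

$$X=\chi_0Q_0+\chi_1Q_1,\qquad p=X^{(m)}.$$

Then $X\in C^{2m}$ is supported in $[-2,2]$, and $p\in C^r$ because $m\ge r$. On the *plateaus* $K_0=[-1,-h]$ and $K_1=[h,1]$, the function $X$ equals $Q_0$ and $Q_1$, respectively.

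On $|a|\le10$, all iterated antiderivatives of $q_i$ are bounded by $e^{10}\beta$. By Bernstein's inequality, its first $k+1$ derivatives are bounded by $N^{k+1}\beta$. Hence $|Q_i^{(\nu)}|\lesssim\beta$ there for $\nu\le m$. Leibniz's rule gives

$$|p|\lesssim h^{-m}\beta=h^{7m} \tag{5}$$

for each polynomial piece, at all complex points whose distance from its interval is at most twice the length of that interval. Together with Cauchy's estimates, this gives the bounds in parts 1 and 2.

**The residual.** We label a trajectory by the time $a$ at which it crosses the junction, so that $z(a)=a$. Fix $i\in\{0,1\}$ and put $o_0=-1$, $o_1=1$. For complex $|a|\le10$, define two paths. The path $\mathcal P_-$ runs along the real axis from $-2$ to $o_i$ and then straight to $a$. The path $\mathcal P_+$ runs straight from $a$ to $o_i$ and then along the real axis to $2$.

On the segments between $o_i$ and $a$, we interpret $X$ as $Q_i$ and $p$ as $Q_i^{(m)}$. The two meanings of $X$ agree to order $2m$ at $o_i$, and (5) holds along both paths.

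Solve $z'=-p\,g_\pm(s-z)$ along $\mathcal P_\pm$ with $z(a)=a$. Let $Z^i_\pm(a)$ be the value at the endpoint $\pm2$. By (5), these solutions exist and satisfy $|z-a|\lesssim h^{7m}$. They depend holomorphically on $(a,q)$. With $A_0=\mathrm{id}$ and $A_1=A$, define

$$\rho_i(q)(a)=Z_+^i(a)-A_i(Z_-^i(a)).$$

Replacing $g_\pm(s-z)$ by $g_\pm(s-a)$ in the integral equations causes an error $\lesssim h^{14m}$. Therefore

$$\rho_i(q)(a)=-\sum_\pm\int_{\mathcal P_\pm}X^{(m)}(s)\,g_\pm(s-a)\,ds+O(h^{10m}).$$

Integrate by parts $m$ times. Boundary terms remain only at $a$, and the integral term becomes

$$\sum_{\nu=k}^{m-1}(-1)^\nu\Delta_\nu\,Q_i^{(m-1-\nu)}(a)-(-1)^m\sum_\pm\int_{\mathcal P_\pm}X(s)\,g_\pm^{(m)}(s-a)\,ds.$$

The summand with $\nu=k$ is $\lambda q_i(a)$. No derivative of a cutoff is left, and $|X|\le2e^{10}\beta$ on the paths. By Lemma 9, all other terms together are $\lesssim\varepsilon|\lambda|\beta$. Since $\varepsilon|\lambda|\beta\ge h^{9m+1}\ge h^{10m}$, we obtain

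$$\|\rho(q)-\lambda q\|\lesssim\varepsilon|\lambda|\beta\qquad\text{for }\|q\|\le\beta. \tag{6}$$

**Solving for $q$.** Let $\Pi$ denote Taylor truncation to degree $N$. Its norm is at most $N+1$. Consider

$$\Psi(q)=q-\lambda^{-1}\Pi\rho(q)=-\lambda^{-1}\Pi\big(\rho(q)-\lambda q\big).$$

By (6), this holomorphic map sends the ball of radius $\beta$ into the ball of radius $\beta/8$. By Cauchy's estimate, it is $\frac14$-Lipschitz on the ball of radius $\beta/2$. It also preserves real polynomials.

The map $\Psi$ is efficiently computable. Indeed, for $|a|=1$, each path consists of boundedly many segments on which $p$ is a polynomial. By (5), Proposition 8(3) applies to each segment after rescaling. Proposition 8(2) then gives the coefficients of $\Pi\rho(q)$, and division by $\lambda$ costs $O(nm)$ bits of precision.

Starting from $0$, perform $2N$ iterations of $\Psi$, each computed within $2^{-3N}$ with real dyadic coefficients. Since $2^{-3N}\le\beta/8$, the iterates stay in the ball of radius $\beta/2$. The result satisfies $\|\Psi(q)-q\|\le2^{-2N}$, and hence $\|\Pi\rho(q)\|\le2^{-2N}$. As $\|\rho(q)\|\le1$, the Taylor tail on $|a|\le1$ is at most $10^{-N}$. Thus

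$$|\rho_i(q)(a)|\le2^{-N}\qquad\text{for }|a|\le1. \tag{7}$$

**Real trajectories.** Let $z_0$ be as in part 3. The solution of (4) satisfies $|z(s)-z_0|\le8h^2<h$, and $s-z(s)$ is strictly increasing. It therefore vanishes at exactly one time $a$. This time lies in $K_0$ if $z_0<0$, and in $K_1$ if $z_0>0$. For $a\in K_i$, the detour through $o_i$ only retraces a part of the plateau with the same differential equation. Hence $Z_-^i(a)=z_0$ and $Z_+^i(a)=z(2)$, and (7) proves part 3. □

A *gate of level* $\ell\in\{0,\dots,r-1\}$ is a map

$$G(y)=y+\delta\,\mathbf 1[y>\theta],\qquad |\theta|\le\tfrac18,\quad |\delta|\le\eta_{\ell+1},$$

with dyadic $\theta,\delta$ of length polynomial in $n$. We call $y$ *admissible* for $G$ if $|y|\le1/8$ and $|y-\theta|\ge\eta_\ell/4$. After $j$ sweeps, the value $y$ will be represented by the potential $\Lambda(\Phi^j(y))$.

**Lemma 12.** *Given a gate $G$ and an integer $0\le j<2\cdot4^n$, one can compute in polynomial time a pulse with the following property. For every admissible $y$, the sweep takes $\Lambda(\Phi^j(y))$ to within $2^{1-N}$ of $\Lambda(\Phi^{j+1}(G(y)))$.*

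*Proof.* Put $h=\eta_\ell^2$ and compute a dyadic $\zeta$ within $h$ of $\Phi^j(\theta)$. Define

$$A(z)=\Phi^j\big(\Phi^{-j}(z+\zeta)+\delta\big)-\zeta.$$

By Lemma 10, the map $A$ is efficiently computable. Since $m=kr$ and $r$ is large, we have on $|z|\le11$

$$|A(z)-z|\le2\eta_{\ell+1}=2h^{r^2/2}\le h^{10m}.$$

Take $p$ from Lemma 11 and use the pulse $p(s-\zeta)$. Equation (4) is invariant under a common translation of $s$, $z$, and the pulse.

For admissible $y$, the number $\Phi^j(y)-\zeta$ has the sign of $y-\theta$. Its modulus lies between $\eta_\ell/8-h\ge2h$ and $1/2$. The phase after the pulse is therefore within $2^{-N}$ of $\Phi^j(G(y))$. The claim follows from Lemma 10(1), since $\Lambda\circ\Phi$ is $2$-Lipschitz on $[-1,1]$. □

The discrete part of the construction follows Kawamura et al. (2014, Lemma 9).

**Lemma 13.** *Consider a formula (2) of length $n$, with $d<r$ quantifiers and truth value $T\in\{0,1\}$. There are sequences $\pi^+,\pi^-$ of $P\le4^n$ gates each, such that $\pi^\pm$ maps every $y$ with $|y|\le\eta_d/4$ to $y\pm T\eta_{d+1}$ and applies gates only at admissible points. The number $P$ and the gate at any given position are computable in polynomial time.*

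*Proof.* For an assignment $\xi$ of $X_{\ell+1},\dots,X_d$, let $T_\ell(\xi)$ be the truth value of the subformula with the $\ell$ innermost quantifiers. We construct sequences $\pi_\ell^\pm(\xi)$ that add $\pm T_\ell(\xi)\eta_{\ell+1}$ whenever $|y|\le\eta_\ell/4$.

For $\ell=0$, use one gate with $\theta=-1/8$ and $\delta=\pm\varphi(\xi)\eta_1$. For $\ell\ge1$, proceed in three stages:

1. Run $\pi_{\ell-1}^+(\xi',\xi)$ for all assignments $\xi'$ of $X_\ell$.
2. Apply the gate of level $\ell$ with $\theta=(\mu_\ell-\frac12)\eta_\ell$ and $\delta=\pm\eta_{\ell+1}$.
3. Run $\pi_{\ell-1}^-(\xi',\xi)$ for all $\xi'$.

Since $\mu_\ell\le2^n$, we have $|\theta|\le1/8$. Every recursive call starts at a point of modulus at most $(2^n+1)\eta_\ell\le\eta_{\ell-1}/4$, so the induction hypothesis applies.

Stage 1 produces $y+c\eta_\ell$, where $c=\sum_{\xi'}T_{\ell-1}(\xi',\xi)$. This point is admissible, and it exceeds $\theta$ exactly when $c\ge\mu_\ell$. Stage 2 therefore adds the required amount, and stage 3 removes $c\eta_\ell$.

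The lengths satisfy $P_0=1$ and $P_\ell=2^{|X_\ell|+1}P_{\ell-1}+1$. Hence $P_d\le2^{n+2d}\le4^n$. The gate at a given position is found by at most $d$ divisions with remainder. □

**Proof of Theorem 7** We assign a time slot to each formula, smooth the resulting input, and bound the accumulated error.

*Slots.* A string of length $n\ge n_0$ with binary value $\omega$ receives the slot

$$[t_\omega,\ t_\omega+4^{-n}],\qquad t_\omega=2^{-n}+\omega4^{-n}.$$

These slots tile $(0,2^{1-n_0}]$, with longer strings coming earlier. We define a preliminary input $\hat x$ and a nominal trajectory $\hat u$. The trajectory starts each slot at $R\Lambda(0)<0$.

If the string encodes a formula with $d<r$, execute $\pi^+$ and then $\pi^-$, using one sweep from Lemma 12 per gate. Otherwise, put $P=0$. Let $y_j$ be the result of applying the first $j$ gates to $0$. Then $y_{2P}=0$, and for a formula with $d<r$ we have $y_P=T\eta_{d+1}$.

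Within each sweep, $\hat u$ solves the differential equation with input $\hat x$. After $j$ sweeps, we set it to $R\Lambda(\Phi^j(y_j))$. By Lemma 12, the resulting jumps have size at most $2^{1-N}$.

The sweeps take time $32P\varepsilon\le4^{-n}/2$ and end at $R\Lambda(\Phi^{2P}(0))$. This value is negative and efficiently computable. On the remaining part $[t_1,t_2]$ of the slot, we steer it to the starting value of the next slot. For the last slot, we steer to its own starting value.

To do so, let $u_1,u_2$ solve $u'=F_-(u)$ with these two values at $t_1$ and $t_2$, respectively. Both are negative, because $F_-(0)=0$. Set

$$\hat u=u_1+\sigma\Big(\frac{t-t_1}{t_2-t_1}\Big)(u_2-u_1),\qquad \hat x=\hat u'-F_-(\hat u).$$

This part of the input is smooth and efficiently computable, and it vanishes to infinite order at both ends. All derivatives of $u_1,u_2$ of a fixed order are $O(R(n-1))$, where $R(n-1)$ is the value of $R$ for length $n-1$. Hence

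$$|\hat x^{(\nu)}|\le C_\nu\,4^{n(\nu+1)}R(n-1)\quad\text{on }[t_1,t_2]. \tag{8}$$

Outside the slots, put $\hat x=0$.

*Smoothing.* In the variable $s$, the concatenated functions $b+p$ of one slot, extended by zero, form a piecewise polynomial of class $C^r$. Its knots are at least $\varepsilon^{2n}$ apart. At a knot $s_0$, let $B$ be the right polynomial minus the left one, and add

$$\Big(\sigma\big(2^{2N}(s-s_0)\big)-\mathbf 1[s>s_0]\Big)B(s).$$

This makes the function smooth near $s_0$ and changes it only on $[s_0,s_0+2^{-2N}]$. The polynomial $B$ has a zero of order at least $r+1$ at $s_0$, and $|B^{(r+1)}|\lesssim1$ on this interval. For $\nu\le r$, the $\nu$-th derivative of the correction is thus at most $C_\nu n^C2^{-2N}$.

Let $x$ be the input with all these corrections. On slots for length $n$, we have $|x-\hat x|\le2^{-N}$. For $\nu\le r$, the sweeps contribute at most $C_\nu n^C\varepsilon^{r-\nu}$ to $|x^{(\nu)}|$. Since $r\to\infty$, this bound and (8) show that each derivative of $x$ decays faster than every power of $t$ as $t\to0$. So $x$ is smooth and vanishes to infinite order at $0$.

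In particular, $x$ is Lipschitz and $|x(t)|\le Ct$. To evaluate it to $L$ bits, it suffices to treat dyadic points in slots with $n\le L+C$. There we locate the sweep, find its gate by Lemma 13, and compute its pulse by Lemma 12. The pulse is the output of a fixed deterministic algorithm and does not depend on $L$. Hence $x\in\mathrm{Pol}([0,\frac12])$.

*Readout.* Let $u$ be the true solution with input $x$. Both $u$ and $\hat u$ tend to $0$ as $t\to0$. The slots for length $n$ contain at most $2\cdot8^n$ jumps in total. Gronwall's inequality therefore gives

$$|u(t)-\hat u(t)|\le C\sum_{n'\ge n}8^{n'}2^{-(n')^3}\le2^{-12n^2}\qquad\text{for }0<t\le2^{1-n}. \tag{9}$$

On the slots, $\hat u=O(R(n_0))$, and afterwards $x=0$. Since $F$ is Lipschitz and $F(0)=0$, we obtain $|u|\le\gamma$ on $[0,\frac12]$ if $n_0$ is large.

Now consider a formula with $d<r$. At the dyadic time $t_\omega+16P\varepsilon$, the nominal value is $R\Lambda(\Phi^P(T\eta_{d+1}))$. The two candidates, for $T=0$ and $T=1$, are efficiently computable. By Lemma 10(2), they differ by at least

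$$\tfrac12R\eta_{d+1}\ge\tfrac12\varepsilon^{n+r+1}\ge2^{-10n^2}.$$

By (9), one oracle query with $12n^2$ bits determines $T$. For fixed $d$, this decides all but finitely many formulas with $d$ quantifiers. Thus $u$ is $C_dP$-hard for every $d$. □

**Proof of Theorem 3** Choose a junction $c$ such that the closed segment from $u_0$ to $c$ contains no other junction. Under the additional hypothesis of the theorem, we can take $c<\vartheta$. Put $\dot u_0=(F(u_0)+I_0)/\tau_m$. For a small rational $t_0\in(0,\frac12)$, define

$$\bar u(t)=\big(1-\sigma(t/t_0)\big)(u_0+\dot u_0t)+\sigma(t/t_0)\,c. \tag{10}$$

If $t_0$ is small enough, the range of $\bar u$ contains no junction in its interior. Hence $I=\tau_m\bar u'-F(\bar u)$ is smooth and polynomial-time computable on $[0,\frac12]$. It starts at $I_0$, equals $-F(c)$ for $t\ge t_0$, and brings the potential to $c$.

Apply Theorem 7 to a Lipschitz function that agrees with $v\mapsto(F(c+v)-F(c))/\tau_m$ on $[-1,1]$, with $\gamma<1$. Its hypotheses hold by Proposition 8(1). On $[\frac12,1]$, set

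$$I(t)=\tau_m\,x(t-\tfrac12)-F(c).$$

The two parts of $I$ join smoothly, so $I_e=I+\tau_sI'$ is smooth and polynomial-time computable. On $[\frac12,1]$, the potential is a translate of the $CH$-hard solution from Theorem 7. If $u_0,c<\vartheta$, small $t_0$ and $\gamma$ keep it below $\vartheta$. □

### Proof of Theorem 5

**Outline** We divide time into polynomially many steps. On each step, the solution is approximated by polynomially many iterated integrals, which a #P oracle evaluates. The lower bound is inherited from integration.

**Upper bound** Put $y=(u,I)$ and fix a precision parameter $L$. Let $C,a$ be positive integer Gevrey constants for $F$ on the $2$-neighborhood of the range of $u$, and set $\varrho=1/(2CL^a)$. Suppose that at time $t_*$ we have a dyadic approximation $y_*=(u_*,I_*)$ within distance $1$ of the solution.

Let $F_*$ be the Taylor polynomial of $F$ of degree $L-1$ at $u_*$. For $\nu\le L$, we have $|F^{(\nu)}|/\nu!\le C(CL^a)^\nu$. Hence $|F-F_*|\le C2^{-L}$ on the real $\varrho$-neighborhood of $u_*$, and $|F_*|\le2C$ on the complex one. The coefficients of $F_*$ are computable in polynomial time by finite differences with step $2^{-\mathrm{poly}(L)}$.

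Let $E(t,y)$ be the vector field of (1) with $F_*$ in place of $F$. On the complex polydisc of radius $\varrho$ about $y_*$, its components are bounded by a constant $M$ independent of $L$. Put $D_t=E(t,\cdot)\cdot\nabla$, and take a step of length $\Delta\le\varrho/(24M)$. The solution $\tilde y$ of $\tilde y'=E(t,\tilde y)$ with $\tilde y(t_*)=y_*$ stays within $\varrho/2$ of $y_*$ during this step.

Repeated use of the fundamental theorem of calculus gives

$$\tilde y(t_*+\Delta)=y_*+\sum_{\nu=1}^{L-1}\ \int_{t_*\le t_\nu\le\dots\le t_1\le t_*+\Delta}(D_{t_\nu}\cdots D_{t_1}\mathrm{id})(y_*)\,dt_\nu\cdots dt_1+\mathcal R.$$

The remainder $\mathcal R$ is the corresponding integral for $\nu=L$, with the integrand evaluated at $\tilde y(t_L)$. Apply Cauchy's estimate $L$ times, starting from $\mathrm{id}-y_*$ and shrinking the radius by $\varrho/(2L)$ each time. This yields

$$|\mathcal R|\le\varrho\Big(\frac{4ML}{\varrho}\Big)^L\frac{\Delta^L}{L!}\le\Big(\frac{4eM\Delta}{\varrho}\Big)^L\le2^{-L}.$$

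Each integrand is computable in polynomial time from $I_e(t_1),\dots,I_e(t_\nu)$, by manipulating bivariate polynomials of degree at most $L^2$. It is multiaffine in these input values, with coefficients bounded by $2^{\mathrm{poly}(L)}$. Since $I_e$ has a polynomial modulus of continuity, a Riemann sum of mesh $2^{-\mathrm{poly}(L)}$ approximates each integral within $2^{-2L}$.

After rounding and scaling, this sum consists of polynomial-time computable integers indexed by strings of polynomial length. It is therefore a difference of two #P values.

We have thus computed one step with error $O(2^{-L})$. Any dyadic time is reached in $O(L^a)$ steps. By Gronwall's inequality, the total error is $O(L^a2^{-L})$, which also keeps the approximations within distance $1$ for large $L$. This proves part 1.

**Lower bound** There is a smooth $\psi\in\mathrm{Pol}([0,1])$ whose antiderivative is #P-hard (Friedman 1984; Ko 1991, Theorem 5.33). Take $\bar u$ from (10) with $c=u_0$, and put $\bar I=\tau_m\bar u'-F(\bar u)$. For a small rational $\delta>0$, choose

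$$I_e=\bar I+\tau_s\bar I'+\delta\tau_se^{-t/\tau_s}\psi.$$

This input is smooth and polynomial-time computable. By continuous dependence, the solution exists on $[0,1]$. It satisfies

$$\tau_mu'(t)-F(u(t))=I(t)=\bar I(t)+\delta e^{-t/\tau_s}\int_0^t\psi.$$

Since $u''$ is bounded, difference quotients compute $u'$ in polynomial time from an oracle for $u$. The identity then yields the antiderivative of $\psi$, so $u$ is #P-hard. □
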